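# Minimax Density Estimation for a GARCH-type Model, Uniformly in the Number of Noise Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ variables $S=\sigma^2Z$, where $Z$ is a product of $\nu$ independent uniform variables and $\nu$ is known, and we estimate the density of $\sigma^2$ on $[0,1]$. For independent observations and bounded densities in a Besov ball of smoothness $s$, we determine the minimax mean integrated squared error up to constants free of both $n$ and $\nu$. It is $K^{-s}$, where $K$ is the least positive integer with $K^{s+1/2}\binom{K+\nu}{K}\ge n$. Hence uniformly consistent estimation is possible exactly when $\ln\nu=o(\ln n)$. On Sobolev balls of integer order we find the exact asymptotic constants for $1\ll\nu\ll\ln n$ and for $\ln n\ll\nu=n^{o(1)}$. We also show that $\rho$-mixing, strong or $\beta$-mixing, and positive quadrant dependence, each with summable coefficients, lead to different risks when $\nu$ grows.

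**Keywords.** Dependent sequence, Laguerre polynomials, minimax lower bound, multiplicative censoring, sharp constant, wavelets.

**MSC:** 62G07, 62G20, 62C20.

## 1 Introduction

Let $(S_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of the form
$$S_i=\sigma_i^2Z_i,\qquad Z_i=U_{1,i}\cdots U_{\nu,i}.\tag{1}$$
For each $i$, the variables $\sigma_i^2,U_{1,i},\dots,U_{\nu,i}$ are independent, the $U$'s are uniform on $[0,1]$, and $\sigma_i^2$ has an unknown density $f$ on $[0,1]$. The problem is to recover $f$ from $S_1,\dots,S_n$ with small mean integrated squared error (MISE). The case $\nu=1$ is multiplicative censoring.

Following Chesneau [6], Chesneau and Doosti [7] studied a linear wavelet estimator under four dependence structures. Their best bound on Besov balls is $Cn^{-2s/(2s+2\nu+1)}$. Pointwise lower bounds for this model appear in [17]. Minimax theory for more general multiplicative errors is developed in [2, 3], and dependent data are treated in [4]. These works keep the noise law fixed, and we know of no lower bound that is uniform in $\nu$.

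The dependence on $\nu$ matters early. Once $\nu\ge\ln n$, the factor $n^{-2s/(2s+2\nu+1)}$ exceeds $e^{-s}$, so the constant decides everything. The proofs in [7] carry factors $(\nu!)^2$, which suggests that estimation is then hopeless.

We show that it is not. For independent observations and bounded densities in a Besov ball, the minimax MISE has order
$$\nu^{-s}\,n^{-2s/(2s+2\nu+1)}\quad\text{if }\nu\le\ln n,\qquad\qquad\Big(\frac{\ln(e\nu/\ln n)}{\ln n}\Big)^{s}\quad\text{if }\ln n\le\nu\le n.$$
Thus the best constant in the usual rate *decreases* with $\nu$. A modified wavelet estimator attains these orders and is consistent for all $\nu=n^{o(1)}$, whereas the MISE of the estimator of [7] can diverge when $\nu\ge\ln n$. For Sobolev balls of integer order we also obtain exact constants, as $\nu\to\infty$, on both sides of $\nu\asymp\ln n$. The gain $\nu^{-s}$ survives summable $\rho$-mixing. Under summable strong or $\beta$-mixing it is entirely lost for $\nu\le c\ln n/\ln\ln n$.

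Several ingredients are classical. The Laguerre diagonalization of nested gamma variables is in [12], and a singular value decomposition was applied to multiplicative censoring in [1]. Blaschke products are a standard tool in Müntz approximation [15], and minimal-norm interpolation comes from optimal recovery [14]. Sharp constants with dominating bias were obtained for supersmooth deconvolution in [5].

Section 2 fixes the assumptions, and Section 3 the bases and function classes. Section 4 contains the estimator and the main results. Dependent observations are considered in Section 5. All proofs are in Section 6.

## 2 Assumptions

The integer $\nu\ge1$ is known and may depend on $n$. Outside Section 5 and its proofs, the observations are independent. For a class $\mathcal F$ of densities, put
$$R_{n,\nu}(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2 .$$
The infimum is over all estimators, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $\mathbb L^2([0,1])$. We write $H^r$ for the $\mathbb L^2$-Sobolev space of order $r$ on $[0,1]$.

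We assume that $f$ is bounded. This replaces the assumption in [7] that the density of $S_1$ is bounded: by formula (3) of [7], that density tends to infinity at $0$ whenever $\nu\ge2$.

**The constants $c,C$, and those implied by $\asymp$, never depend on $n$ or $\nu$.**

## 3 Wavelets, Laguerre Polynomials and Besov Balls

Fix $s>0$ and an integer $r_0>s$. Take a boundary-corrected Daubechies basis $(\phi_{j,k},\psi_{j,k})_{j\ge\tau}$ of class $\mathcal C^{r_0}$ that reproduces polynomials of degree less than $r_0$ [8]. It does not depend on $\nu$. Let $P_j$ be the orthogonal projection on $V_j=\operatorname{span}\{\phi_{j,k}:0\le k<2^j\}$. For $1\le r\le r_0$, the Jackson and Bernstein inequalities read
$$\|h-P_jh\|\le C2^{-jr}\|h^{(r)}\|\quad(h\in H^r),\qquad\|h^{(r)}\|\le C2^{jr}\|h\|\quad(h\in V_j).\tag{2}$$

Given $M>0$ and $C_*>1$, let $\mathcal B$ be the class of densities $f\le C_*$ in the Besov ball $B^s_{2,\infty}(M)$, that is, with
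$$\sup_{j\ge\tau}2^{2js}\sum_k\langle f,\psi_{j,k}\rangle^2\le M^2.$$
For integer $s$, let $\mathcal W$ be the class of densities $f\in H^s$ with $\|f^{(s)}\|\le M$. By Taylor's formula and $\int|f|=1$, the class $\mathcal W$ is bounded in $H^s$ and in the supremum norm.

On $\mathcal B$ we have $\|f-P_jf\|\le C2^{-js}$ and $\|P_jf\|_{H^{r_0}}\le C2^{j(r_0-s)}$. Splitting $f$ at the first level with $2^j\ge J$ shows that, for a linear map $Q$,
$$\|h-Qh\|\le C\min\big(\|h\|,J^{-r_0}\|h\|_{H^{r_0}}\big)\text{ for all }h\quad\Longrightarrow\quad\sup_{f\in\mathcal B}\|f-Qf\|\le CJ^{-s}.\tag{3}$$

For an integer $\mu\ge0$, the Laguerre polynomials $L_l^{(\mu)}(t)=\sum_{i=0}^l\binom{l+\mu}{l-i}(-t)^i/i!$ form a complete orthogonal system for the weight $t^\mu e^{-t}$ on $(0,\infty)$. They satisfy [16, Chapter 5]
$$\int_0^\infty(L_l^{(\mu)})^2t^\mu e^{-t}dt=\frac{(l+\mu)!}{l!},\qquad(L_l^{(\mu)})'=-L_{l-1}^{(\mu+1)}=L_l^{(\mu)}-L_l^{(\mu+1)}.\tag{4}$$
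Throughout, $t=-\ln x$. The functions $e_l(x)=L_l^{(0)}(t)$ form an orthonormal basis of $\mathbb L^2([0,1])$. We denote by $\Pi_K$ the orthogonal projection on the span of $e_0,\dots,e_{K-1}$, and set
$$b_l=\binom{l+\nu}{l}.$$

## 4 Estimator and results

### 4.1 Linear wavelet estimator

As in [6, 7], let $Th(x)=(xh(x))'$ and let $T_\nu$ be its $\nu$-th iterate. Since $\int_0^1(Th)(ux)\,du=h(x)$,
$$\mathbb E\,T_\nu h(S_1)=\langle f,h\rangle,\qquad h\in\mathcal C^\nu([0,1]).\tag{5}$$
The estimator of [7] applies $T_\nu$ to $\phi_{j,k}$. We first project $\phi_{j,k}$ on polynomials in $\ln x$:
$$\hat f_{j,K}=\sum_{k=0}^{2^j-1}\hat\alpha_{j,k}\phi_{j,k},\qquad\hat\alpha_{j,k}=\frac1n\sum_{i=1}^nT_\nu(\Pi_K\phi_{j,k})(S_i).\tag{6}$$
In the variable $t$, the operator $T$ is $1-d/dt$, so (4) gives $T_\nu e_l=L_l^{(\nu)}(t)$. With $Y_i=-\ln S_i$, it follows that
$$\hat f_{j,K}=P_j\sum_{l<K}\hat\theta_le_l,\qquad\hat\theta_l=\frac1n\sum_{i=1}^nL_l^{(\nu)}(Y_i).$$

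### 4.2 Results

Define
$$K_n=\min\Big\{K\ge1:\ K^{s+1/2}\binom{K+\nu}{K}\ge n\Big\}.$$

**Theorem 4.1.** *For independent observations and all $n,\nu\ge1$,*
$$R_{n,\nu}(\mathcal B)\asymp K_n^{-s}.$$
*The upper bound is attained by (6) with $K=K_n$ and the least $j\ge\tau$ such that $2^j\ge\sqrt{K_n}$.*

**Corollary 4.1.** *For independent observations and $n\ge3$,*
$$R_{n,\nu}(\mathcal B)\asymp\begin{cases}\nu^{-s}n^{-2s/(2s+2\nu+1)},&\nu\le\ln n,\\[2pt]\big(\ln(e\nu/\ln n)/\ln n\big)^s,&\ln n\le\nu\le n,\\[2pt]1,&\nu\ge n.\end{cases}$$
*In particular, $R_{n,\nu}(\mathcal B)\to0$ as $n\to\infty$ if and only if $\ln\nu=o(\ln n)$.*

**Theorem 4.2.** *Let $s$ be a positive integer, let the observations be independent, and let $n\to\infty$.*

*(i) If $\nu\to\infty$ and $\nu=o(\ln n)$, then*
$$R_{n,\nu}(\mathcal W)\sim\frac{M^2}{(2eK_n)^s}\sim\frac{M^2}{(2\nu)^s}\,n^{-2s/(2s+2\nu+1)}.$$

*(ii) If $\nu/\ln n\to\infty$ and $\ln\nu=o(\ln n)$, then*
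$$R_{n,\nu}(\mathcal W)\sim\frac{M^2}{(2e(2s+1)K_n)^s}\sim M^2\Big(\frac{\ln(\nu/\ln n)}{2e(2s+1)\ln n}\Big)^s.$$

The number $1/(2e)$ is the maximum of $x^2\ln(1/x)$, reached at $x=e^{-1/2}$. The further factor $2s+1$ in (ii) requires a different estimator. In that regime the $\hat\theta_l$ are accurate enough to be interpolated, and interpolation exploits the smoothness of $f$ at $x=0$.

**Proposition 4.1.** *For independent observations and $f=1$, the estimator of [7] has MISE at least $3^\nu/n$, for every wavelet and resolution level allowed in [7].*

## 5 Applications

Fix $C_0>0$. Each risk below is a minimax risk in which the supremum also runs over all models (1) satisfying the stated condition. As in [7], the $Z_i$ may be dependent. Every class contains the independent model, so the lower bounds of Section 4 apply to it.

### 5.1 Application to the $\rho$-mixing dependence

**Definition 5.1.** Let $\rho_m$ be the maximal correlation between $\sigma(S_i:i\le0)$ and $\sigma(S_i:i\ge m)$. We write $R^\rho_{n,\nu}$ for the minimax risk under $\sum_{m\ge1}\rho_m\le C_0$.

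**Proposition 5.1.** *Theorems 4.1 and 4.2 and Corollary 4.1 hold for $R^\rho_{n,\nu}$.*

### 5.2 Application to the strong mixing and $\beta$-mixing dependence

**Definition 5.2.** Let $\alpha_m$ be the supremum of $|\mathbb P(F\cap G)-\mathbb P(F)\mathbb P(G)|$ over events $F,G$ in the same two $\sigma$-algebras. Let $\beta_m\ge\alpha_m$ be the total variation distance between the joint law of $(S_i)_{i\le0}$, $(S_i)_{i\ge m}$ and the product of their laws. We write $R^\alpha_{n,\nu}$ and $R^\beta_{n,\nu}$ for the minimax risks under $\sum_{m\ge1}\alpha_m\le C_0$ and $\sum_{m\ge1}\beta_m\le C_0$.

**Proposition 5.2.** *(a) Suppose that*
$$2(\nu+1)\le n^{\min(1,2s)/(2s+2\nu+1)},\tag{7}$$
*which holds for large $n$ if $\nu\le c\ln n/\ln\ln n$ with $c$ small. Then*
$$R^\alpha_{n,\nu}(\mathcal B)\asymp R^\beta_{n,\nu}(\mathcal B)\asymp n^{-2s/(2s+2\nu+1)}\asymp\nu^sR_{n,\nu}(\mathcal B).$$

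*(b) If $n\ge3$ and $\nu\ge\ln n$, then $R^\alpha_{n,\nu}(\mathcal B)\asymp R^\beta_{n,\nu}(\mathcal B)\asymp R_{n,\nu}(\mathcal B)$. Moreover, Theorem 4.2(ii) holds for $R^\alpha_{n,\nu}$ and $R^\beta_{n,\nu}$.*

In the range (7), the rate of [7, Proposition 5.2] can therefore be attained with a constant free of $\nu$, and no estimator does better.

### 5.3 Application to the PPQD

**Definition 5.3.** The sequence is pairwise positive quadrant dependent (PPQD) if $\mathbb P(S_i>x,S_k>y)\ge\mathbb P(S_i>x)\mathbb P(S_k>y)$ for all $i\ne k$ and all $x,y$. We write $R^Q_{n,\nu}$ for the minimax risk over PPQD sequences with $\sum_{m\ge1}\operatorname{Cov}(S_m,S_0)\le C_0$.

**Proposition 5.3.** *If $3^\nu\ge n/C_0$, then $R^Q_{n,\nu}(\mathcal B)\ge c$.*

**Conclusions and Perspectives.** Under the three mixing conditions, uniformly consistent estimation is possible far beyond $\nu=\ln n$. Under the covariance condition it is not. We have not determined the exact constant when $\nu\asymp\ln n$, nor the order of $R^\alpha_{n,\nu}$ and $R^\beta_{n,\nu}$ between the two ranges of Proposition 5.2.

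## 6 Proofs

Put $p=s+1/2$ and $\gamma(y)=y^\nu e^{-y}/\nu!$. Let $\|\cdot\|_\gamma$ be the norm of $\mathbb L^2(\gamma(y)dy)$ and $\|\cdot\|_2$ that of $\mathbb L^2(\mathbb R)$. Define
$$Ah(y)=\nu\int_0^1(1-u)^{\nu-1}h(e^{-uy})\,du,$$
so that
$$\gamma(y)Ah(y)=e^{-y}\int_0^y\frac{(y-t)^{\nu-1}}{(\nu-1)!}h(e^{-t})\,dt.\tag{8}$$

**Lemma 6.1.** *The density of $Y_1$ is $\gamma Af$, and $\inf f\le Af\le\sup f$. For $h\in\mathbb L^2([0,1])$, bounded $f$ and finitely many real numbers $a_l$,*
$$\|Ah\|_\gamma^2=\sum_l\frac{\langle h,e_l\rangle^2}{b_l},\qquad\mathbb E\hat\theta_l=\langle f,e_l\rangle,\qquad\mathbb E\Big(\sum_la_lL_l^{(\nu)}(Y_1)\Big)^2\le\|f\|_\infty\sum_la_l^2b_l.$$

**Proof.** The variable $-\ln Z_1$ has the gamma law of shape $\nu$, so (8) with $h=f$ is the density of $Y_1$. When $f=1$ we have $Ah(Y_1)=\mathbb E(h(\sigma_1^2)\mid Y_1)$, so $A$ is a contraction into $\mathbb L^2(\gamma)$. Since $\nu\int_0^1(1-u)^{\nu-1}u^i\,du=1/b_i$, termwise integration gives $Ae_l=L_l^{(\nu)}/b_l$. The claims follow from orthogonality and $\|L_l^{(\nu)}\|_\gamma^2=b_l$. $\square$

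**Lemma 6.2.** *Let $n\ge3$ and fix $\lambda>0$.*

*(a) If $\nu\le\ln n$, then $K_n\asymp\nu n^{1/(\nu+p)}$. In the regime of Theorem 4.2(i), $K_n\sim e^{-1}\nu n^{1/(\nu+p)}$ and $K_n/\nu\to\infty$. There, $K\sim\lambda K_n$ implies $K^pb_K/n=(\lambda+o(1))^\nu$.*

*(b) If $\ln n\le\nu\le n$, then $K_n\asymp\ln n/\ln(e\nu/\ln n)$. In the regime of Theorem 4.2(ii), $K_n\sim\ln n/\ln(\nu/\ln n)\to\infty$. There, $K\sim\lambda K_n$ implies $C^Kb_K\le n^{\lambda+o(1)}$ for each fixed $C$.*

**Proof.** We use the elementary bounds
$$\max\{(1+K/\nu)^\nu,(1+\nu/K)^K\}\le b_K\le\min\{e^{\nu\Phi(K/\nu)},(e(1+\nu/K))^K\},\tag{9}$$
where $\Phi(y)=(1+y)\ln(1+y)-y\ln y$. This function increases from $\Phi(0+)=0$ and is at most $1+\ln(1+y)$.

(a) Put $N=n^{1/(\nu+p)}$, so that $\ln N\ge c_1:=1/(1+p)$. By (9), $K_n\le\lceil\nu N\rceil$. For small $c$, we have $\Phi(cN)\le\ln N-c_1/2$ for all $N\ge e^{c_1}$. Hence $K\le c\nu N$ implies $K^pb_K\le c^p\nu^pe^{-c_1\nu/2}n<n$, after decreasing $c$ if necessary.

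If $\nu\to\infty$ and $K/\nu\to\infty$, the bounds $K^\nu/\nu!\le b_K\le(K+\nu)^\nu/\nu!$ give $(K^pb_K)^{1/(\nu+p)}\sim eK/\nu$. In regime (i) we have $N\to\infty$, and the remaining claims follow.

(b) Put $\ell=\ln n$ and $\varkappa=\nu/\ell\ge1$. For $K\ge2\ell$, (9) gives $b_K\ge(1+K/\ell)^\ell\ge n$. Thus $K_n-1<2\ell$, and $n>b_{K_n-1}\ge(1+\varkappa/2)^{K_n-1}$. Applying the last bound of (9) to $K_n^pb_{K_n}\ge n$ as well, we obtain, with $y=\ell/K_n$,
$$K_n\le1+\frac{\ell}{\ln(1+\varkappa/2)},\qquad y\le p+1+\ln\varkappa+\ln(1+y).$$
Since $\ell/\ln(e\varkappa)\ge1/2$, these inequalities give both the order and the asymptotics of $K_n$. Finally, $K\sim\lambda K_n$ gives $\nu/K\sim\lambda^{-1}\varkappa\ln\varkappa$, and (9) yields $\ln(C^Kb_K)\le(\lambda+o(1))\ell$. $\square$

**Lemma 6.3.** *Let $r$ be a positive integer and $h\in H^r$.*

*(a) For all $K\ge1$, $\|h-\Pi_Kh\|\le CK^{-r/2}\|h\|_{H^r}$.*

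*(b) As $K\to\infty$, uniformly on bounded subsets of $H^r$,*
$$\|h-\Pi_Kh\|\le(2eK)^{-r/2}\big(\|h^{(r)}\|+o(1)\big).$$

*(c) As $K\to\infty$, uniformly over all $h$ with $\Pi_Kh=0$,*
$$\|h\|\le(1+o(1))\big(2e(2r+1)K\big)^{-r/2}\|h^{(r)}\|.$$

**Proof.** Write $(l)_r=l(l-1)\cdots(l-r+1)$ and $\|g\|_{\mu,a}^2=\int_0^\infty g^2t^\mu e^{-at}dt$. Let $d_{\mu,a}(g,N)$ be the distance in this norm from $g$ to the polynomials of degree less than $N$.

Set $g(t)=h(e^{-t})$ and $\theta_l=\langle h,e_l\rangle$. Rodrigues' formula gives $(t^re^{-t}L_{l-r}^{(r)})^{(r)}=(l)_re^{-t}L_l^{(0)}$. Integrating by parts $r$ times,
$$\int_0^\infty g^{(r)}L_{l-r}^{(r)}t^re^{-t}dt=(-1)^r(l)_r\theta_l,\qquad l\ge r.\tag{10}$$
The boundary terms vanish because $g,\dots,g^{(r-1)}$ are bounded. By Parseval's identity, for $K\ge r$,
$$(K)_r\|h-\Pi_Kh\|^2\le\sum_{l\ge K}(l)_r\theta_l^2=d_{r,1}(g^{(r)},K-r)^2.$$
Now $(-1)^rg^{(r)}=x^rh^{(r)}+\mathcal Rh$, where $\mathcal Rh$ is a fixed linear combination of the $x^uh^{(u)}$, $1\le u<r$. Since $te^{-2t}\le1/(2e)$,
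$$\|x^rh^{(r)}\|_{r,1}\le(2e)^{-r/2}\|h^{(r)}\|,\qquad\|\mathcal Rh\|_{r,1}\le C\|h\|_{H^{r-1}}.$$
This proves (a), the case $K<r$ being trivial. The embedding $H^r\subset H^{r-1}$ is compact, so $d_{r,1}(\mathcal Rh,K-r)\to0$ uniformly on bounded sets. This proves (b).

For (c), put $a=2r+1$ and take $K'>K\ge2r$. Consider the polynomial
$$w=\sum_{K\le l<K'}\frac{\theta_l}{(l)_r}L_{l-r}^{(r)}.$$
By (4), $\|w\|_{r,1}^2\le\|h\|^2/(K)_r$ and $\|w^{(r)}\|_{2r,1}^2=\sum\theta_l^2(l)_{2r}/(l)_r^2\le\|h\|^2$. By (10),
$$\sum_{K\le l<K'}\theta_l^2=\int_0^1h^{(r)}x^rt^rw(t)\,dx+\int_0^1(\mathcal Rh)\,t^rw(t)\,dx.\tag{11}$$

Let $q$ be a polynomial of degree less than $K-r$. The function $x\mapsto x^rt^rq(t)$ and its first $r-1$ derivatives vanish at $0$ and $1$. Its $r$-th derivative is a polynomial in $t$ of degree less than $K$, hence orthogonal to $h$. We may therefore replace $w$ by $w-q$ in the first integral of (11). That integral is thus at most $\|h^{(r)}\|\,d_{2r,a}(w,K-r)$.

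Expanding $w$ in the polynomials $L_l^{(2r)}(at)$ and using (4), then $t^re^{-2rt}\le(2e)^{-r}$, we get
$$d_{2r,a}(w,K-r)^2\le\frac{\|w^{(r)}\|_{3r,a}^2}{a^r(K-r)_r}\le\frac{\|w^{(r)}\|_{2r,1}^2}{(2ea)^r(K-r)_r}\le\frac{\|h\|^2}{(2ea)^r(K-r)_r}.$$
Letting $K'\to\infty$ in (11) gives
$$\|h\|\le\frac{\|h^{(r)}\|}{\sqrt{(2ea)^r(K-r)_r}}+\frac{C\|h\|_{H^{r-1}}}{\sqrt{(K)_r}}.$$
Since $\|h\|_{H^{r-1}}\le\epsilon\|h^{(r)}\|+C_\epsilon\|h\|$ for every $\epsilon>0$, (c) follows. $\square$

The next lemma supplies the least favourable perturbations.

**Lemma 6.4.** *Fix a positive integer $r$, a number $a\in\{1,2r+1\}$ and $\epsilon>0$. For every $K\ge1$ there is a subspace $E\subset H^r$, of finite dimension at least $c\sqrt K$, whose elements $h$ have the following properties.*

*(a) $h(1)=0$ and $\|h^{(r)}\|\le CK^{r/2}\|h\|$. For $K\ge K_0(r,\epsilon)$,*
$$\|h^{(r)}\|\le(1+\epsilon)(2eaK)^{r/2}\|h\|.$$

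*(b) If $a=2r+1$, then $\Pi_Kh=0$. Hence $\int h=0$ and $\|Ah\|_\gamma^2\le\|h\|^2/b_K$.*

*(c) If $a=1$ and $K>r(r+1)\nu$, then*
$$\|Ah\|_\gamma^2\le\frac{CK\,\nu!}{(K-r(r+1)\nu)^{\nu+1}}\|h\|^2.$$

**Proof.** *Step 1: a filter.* Let $\mathcal Mh(z)=\int_0^1h(x)x^zdx$, so that $2\pi\|h\|^2=\int|\mathcal Mh(-\tfrac12+i\omega)|^2d\omega$. Put $\zeta=r+(1+a)/2$ and
$$\mathcal Hh(x)=h(x)-ax^{\zeta-1}\int_x^1h(y)y^{-\zeta}dy,\qquad B(z)=\frac{z+\zeta-a}{z+\zeta}.$$
For $\varphi\in\mathcal C_c^\infty(0,1)$, let $h=\mathcal H^K\varphi$. This function is smooth on $(0,1]$ and vanishes near $1$. Near $0$ it equals $x^{\zeta-1}$ times a polynomial in $\ln x$. As $\zeta-1\ge r$, it belongs to $H^r$.

By Fubini's theorem, $\mathcal Mh=B^K\mathcal M\varphi$ for $\operatorname{Re}z>-\zeta$. On $\operatorname{Re}z=-1/2$, integration by parts gives $\mathcal M(h^{(r)})(z)=(-1)^r(z)_r\,\mathcal Mh(z-r)$. Since $|B|=1$ on $\operatorname{Re}z=-r-1/2$,
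$$\|h^{(r)}\|=\|\varphi^{(r)}\|.\tag{12}$$
With $\omega_0=\sqrt{2aK}$, we also have
$$|B(-\tfrac12+i\omega)|^{2K}=\Big(1+\frac{2ra}{(\zeta-a-1/2)^2+\omega^2}\Big)^{-K}\ge e^{-r\omega_0^2/\omega^2}.\tag{13}$$

*Step 2: the inputs.* Fix a nonzero $\chi\in\mathcal C_c^\infty(0,1)$ and put $v(y)=\chi(\delta y)\cos y$. As $\delta\to0$,
$$\|v^{(r)}\|_2/\|v\|_2\to1,\qquad\|v''+v\|_2/\|v\|_2\to0.$$
Let $u$ range over the span of the functions $v(\omega_0t-k/\delta)$, $0\le k<\lceil\delta^2\omega_0\rceil$. They have disjoint supports in $(0,t_0)$, where $t_0=\delta+1/(\delta\omega_0)$. Hence, for every polynomial $P$ and $u\ne0$,
$$\|P(\omega_0^{-1}\partial)u\|_2/\|u\|_2=\|P(\partial)v\|_2/\|v\|_2.\tag{14}$$
Put $\varphi(x)=x^{-1/2}u(t)$, and let $E$ consist of the corresponding functions $h=\mathcal H^K\varphi$. Then $\|\varphi\|=\|u\|_2$, and $\mathcal M\varphi(-1/2+i\omega)$ is the Fourier transform $\hat u(\omega)$.

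By (14) with $P(y)=y^2+1$ and Chebyshev's inequality, $\omega^2/\omega_0^2$ tends to $1$ in probability under the normalized measure $|\hat u|^2d\omega$ as $\delta\to0$. This holds uniformly in $u$ and $K$. So (13) gives
$$\|h\|^2\ge(e^{-r}-o_\delta(1))\|\varphi\|^2.\tag{15}$$
In particular, $\dim E=\lceil\delta^2\omega_0\rceil$ for small $\delta$. Direct differentiation gives
$$\|\varphi^{(r)}\|\le e^{rt_0}\Big\|\prod_{k=0}^{r-1}(\partial+k+\tfrac12)u\Big\|_2.$$
By (14), the ratio $\|\varphi^{(r)}\|/(\omega_0^r\|\varphi\|)$ is bounded in $K$ and $u$. As $K\to\infty$, it is at most $e^{r\delta}\|v^{(r)}\|_2/\|v\|_2+o(1)$. For a small fixed $\delta$, (12) and (15) now give (a).

*Step 3: proof of (b).* Here $B(z)=z/(z+2r+1)$, so $\mathcal Mh$ vanishes to order $K$ at $0$. This says that $h$ is orthogonal to $(\ln x)^l$ for $l<K$. The rest follows from Lemma 6.1.

*Step 4: proof of (c).* For $|w|<1$, put $z=w/(1-w)$. The generating function of the Laguerre polynomials gives
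$$\Theta_h(w):=\sum_l\langle h,e_l\rangle w^l=\frac{\mathcal Mh(z)}{1-w}=B(z)^K\Theta_\varphi(w).$$
Let $y=1-|w|^2=(2\operatorname{Re}z+1)/|z+1|^2$. Since $B(z)=(z+r)/(z+r+1)$,
$$1-|B(z)|^2=\frac{y|z+1|^2+2r}{(1+ry)|z+1|^2+r(r+1)}\ge\frac{y}{1+ry}.$$
Parseval's identity on the circle $|w|^2=1-y$ therefore yields
$$\sum_l\langle h,e_l\rangle^2(1-y)^l\le e^{-Ky/(1+ry)}\|\varphi\|^2.$$

Let $V$ have density $\nu y^{\nu-1}$ on $[0,1]$, and put $X=V/(1+rV)$. Then $\mathbb E(1-V)^l=1/b_l$, so $\|Ah\|_\gamma^2\le\|\varphi\|^2\,\mathbb Ee^{-KX}$. Moreover $V\le(1+r)X$, so $V=X(1+rV)\le Xe^{r(r+1)X}$. Consequently
$$\mathbb Ee^{-KX}=K\int_0^\infty e^{-Ky}\,\mathbb P(X\le y)\,dy\le K\int_0^\infty y^\nu e^{-(K-r(r+1)\nu)y}dy.$$
Together with (15), this proves (c). $\square$

Part (a) and the interpolation inequality for derivatives give, on $E$,
$$\|h'\|\le C\sqrt K\|h\|,\qquad\|h\|_\infty^2\le2\|h\|\|h'\|\le C\sqrt K\|h\|^2.\tag{16}$$

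We use Assouad's argument in the following form.

**Lemma 6.5.** *Let $h_1,\dots,h_d$ be orthonormal, with $\int h_k=0$ and $\|Ah_k\|_\gamma^2\le\kappa$. For $\xi\in\{-1,1\}^d$, put $h_\xi=\Delta d^{-1/2}\sum_k\xi_kh_k$ and $f_\xi=1+h_\xi$. Let $\mathcal G$ contain a proportion at least $1-\pi_0\ge1/2$ of the sign vectors, with $f_\xi\ge1/2$ on $\mathcal G$. Suppose that, within $\mathcal G$, Kullback divergences between sample laws are at most $n_0$ times those between the laws of $Y_1$. Then every estimator satisfies*
$$\max_{\xi\in\mathcal G}\mathbb E_\xi\|\tilde f-f_\xi\|^2\ge\Delta^2(1-2\pi_0)\big(1-2\Delta\sqrt{n_0\kappa/d}\big).$$

**Proof.** Let $\xi,\xi'\in\mathcal G$ differ only in coordinate $k$. Since $Af_{\xi'}\ge1/2$, the $\chi^2$ divergence between the laws of $Y_1$ is at most $8\kappa\Delta^2/d$. By Pinsker's inequality, the sample laws are at total variation distance at most $\vartheta=2\Delta\sqrt{n_0\kappa/d}$.

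Since $(y-b)^2+(y+b)^2\ge2b^2$, the two mean squared errors in the direction $h_k$ add up to at least $2(\Delta^2/d)(1-\vartheta)$. There are at least $2^{d-1}(1-2\pi_0)$ such pairs for each $k$. Sum over the pairs and over $k$, and divide by $2^d$. $\square$

**Proof of Theorem 4.1.** *Upper bound.* By Lemma 6.1, $\mathbb E\hat f_{j,K}=P_j\Pi_Kf$ and $\operatorname{Var}\hat\alpha_{j,k}\le\|f\|_\infty b_{K-1}/n$. Thus
$$\mathbb E\|\hat f_{j,K}-f\|^2\le\big(\|f-P_jf\|+\|f-\Pi_Kf\|\big)^2+C2^jb_{K-1}/n.\tag{17}$$
Take $K=K_n$ and $2^j\asymp\sqrt K$. By Lemma 6.3(a) and (3), the first term is at most $CK^{-s}$. So is the second: for $K\ge2$ we have $b_{K-1}<n(K-1)^{-p}$, and the case $K=1$ is trivial.

*Lower bound.* Apply Lemma 6.4 with $r=r_0$, $a=2r_0+1$, $\epsilon=1$ and $K=K_n$. Take an orthonormal basis $h_1,\dots,h_d$ of $E$, and put $\Delta=\eta K^{-s/2}$ with $\eta$ small. By (2),
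$$\|f_\xi-P_jf_\xi\|\le C\Delta\min\{1,(2^{-j}\sqrt K)^{r_0}\}\le C\eta2^{-js}.\tag{18}$$
Hence every $f_\xi$ lies in the Besov ball.

By (16), $\sum_kh_k(x)^2\le C\sqrt K\le Cd$ for all $x$. Fix an integer $q\ge1/s$ and draw $\xi$ uniformly. Khintchine's inequality gives $\mathbb E|h_\xi(x)|^{2q}\le C\Delta^{2q}$. Therefore
$$\mathbb E\|h_\xi\|_\infty^{q+1}\le(q+1)\,\mathbb E\int_0^1|h_\xi|^q|h_\xi'|\le C\sqrt K\Delta^{q+1}\le C\eta^{q+1}.$$
For small $\eta$, at least three quarters of the sign vectors satisfy $\|h_\xi\|_\infty\le\min(1/2,C_*-1)$. For these, $f_\xi\in\mathcal B$.

Apply Lemma 6.5 with $n_0=n$ and $\kappa=1/b_K$. Since $n\kappa\Delta^2/d\le C\eta^2n/(K^pb_K)\le C\eta^2$, the risk is at least $\Delta^2/4$. $\square$

**Proof of Corollary 4.1.** Combine Theorem 4.1 with Lemma 6.2, and note that $K_n=1$ when $\nu\ge n$. Also, $K_n\to\infty$ if and only if $\nu^K/n\to0$ for every fixed $K$. $\square$

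**Proof of Theorem 4.2.** The second equivalence in each part is contained in Lemma 6.2.

*Lower bounds.* We apply Lemma 6.4 with $r=s$.

In case (i), take $a=1$ and $K\sim\lambda K_n$ with $\lambda>1$. Intersect $E$ with $\{\int h=0\}$, which removes at most one dimension. Since $K/\nu\to\infty$, Lemma 6.4(c) allows $\kappa=e^{o(\nu)}/b_K$. By Lemma 6.2(a), $n\kappa K^{-p}=(\lambda+o(1))^{-\nu}\to0$.

In case (ii), take $a=2s+1$, $K=K_n+1$ and $\kappa=1/b_K$. Then $n\kappa K^{-p}\le b_{K-1}/b_K=K/(K+\nu)\to0$.

In both cases put $\Delta=M(1+\epsilon)^{-1}(2eaK)^{-s/2}$. For large $n$, we have $\|f_\xi^{(s)}\|\le M$ for all $\xi$, and (16) gives $\max_\xi\|h_\xi\|_\infty\to0$. So all the $f_\xi$ belong to $\mathcal W$. As $n\kappa\Delta^2/d\le Cn\kappa K^{-p}\to0$, Lemma 6.5 gives $R_{n,\nu}(\mathcal W)\ge(1-o(1))\Delta^2$. Let $\epsilon\downarrow0$ and, in case (i), $\lambda\downarrow1$.

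*Upper bound in (i).* Use (6) with $K\sim\lambda K_n$, $\lambda<1$, and $2^j\asymp\nu\sqrt K$. By (2), $\|f-P_jf\|=o(K^{-s/2})$ uniformly on $\mathcal W$. The last term of (17) is at most $C\nu(\lambda+o(1))^\nu K^{-s}=o(K^{-s})$. Lemma 6.3(b) then bounds the risk by $(1+o(1))M^2(2eK)^{-s}$. Let $\lambda\uparrow1$.

*Upper bound in (ii).* We first show that every $\theta\in\mathbb R^K$ is the vector $(\langle h_\theta,e_l\rangle)_{l<K}$ of some $h_\theta$ with
$$\|h_\theta\|_{H^s}\le C^K|\theta|.\tag{19}$$
The multiplication formula
$$L_l^{(0)}((s+1)t)=\sum_{k\le l}\binom lk(s+1)^k(-s)^{l-k}L_k^{(0)}(t)$$
gives $\|q\|_{0,1}\le C^K\|q\|_{0,s+1}$ for polynomials $q$ of degree less than $K$. On these polynomials, the symmetric operator $q\mapsto\Pi_K(x^sq(t))$ has quadratic form $\|q\|_{0,s+1}^2$. Its inverse therefore has norm at most $C^K$. Also, $(L_l^{(0)})'=-\sum_{k<l}L_k^{(0)}$ gives $\|x^sq(t)\|_{H^s}\le CK^s\|q\|_{0,1}$. This proves (19).

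Let $\mathcal N=\{h\in H^s:\Pi_Kh=0\}$. For large $K$, Lemma 6.3(c) makes $\mathcal N$ a Hilbert space with norm $\|h^{(s)}\|$. Hence there is a unique function $\mathcal I\theta$ minimizing $\|h^{(s)}\|$ among those with coefficient vector $\theta$, and $\mathcal I$ is linear. For any $h$ with that vector, $h-\mathcal I\theta\in\mathcal N$, and $\|(h-\mathcal I\theta)^{(s)}\|\le\|h^{(s)}\|$ by Pythagoras' theorem. So
$$\|h-\mathcal I\theta\|\le(1+o(1))\big(2e(2s+1)K\big)^{-s/2}\|h^{(s)}\|.\tag{20}$$
Taking $h=h_\theta$ shows that $\|\mathcal I\theta\|\le C^K|\theta|$.

Our estimator is $\check f=\mathcal I(\hat\theta_0,\dots,\hat\theta_{K-1})$, with $K\sim\lambda K_n$ and $\lambda<1$. By (20) with $h=f$,
$$\mathbb E\|\check f-f\|^2\le(1+o(1))\frac{M^2}{(2e(2s+1)K)^s}+C^K\sum_{l<K}\operatorname{Var}\hat\theta_l.\tag{21}$$
By Lemmas 6.1 and 6.2(b), the last term is at most $n^{\lambda-1+o(1)}=o(K^{-s})$. Let $\lambda\uparrow1$. $\square$

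**Proof of Proposition 4.1.** The construction in [7, Section 3] uses an approximation space of dimension greater than $2\nu+2$. That space contains a unit vector $\varphi$ with $\Pi_{2\nu}\varphi=0$. Put $g(y)=T_\nu\varphi(e^{-y})$.

By (5) and linearity, $\int g\,(Ah)\,\gamma=\langle\varphi,h\rangle$ for all bounded $h$. The choice $h=\varphi$ and Lemma 6.1 give $\|g\|_\gamma^2\ge b_{2\nu}\ge3^\nu$. When $f=1$, the error of the estimator in the direction $\varphi$ is $n^{-1}\sum_ig(Y_i)$. It is centred, with variance $\|g\|_\gamma^2/n$. $\square$

**Proof of Proposition 5.1.** The upper bounds above use independence only through $\operatorname{Var}(n^{-1}\sum_ig(S_i))\le\mathbb Eg(S_1)^2/n$. Under $\rho$-mixing this holds with the extra factor $1+2C_0$. The variance terms in Theorem 4.2 are negligible, so its constants do not change. $\square$

The remaining lower bounds use stationary sequences $(Y_i)$ with marginal density $\gamma Af$. Any such sequence comes from a model (1): draw $(\sigma_i^2,U_{1,i},\dots,U_{\nu,i})$ from its conditional law given that the product equals $e^{-Y_i}$.

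**Proof of Proposition 5.2.** Since $R^\beta_{n,\nu}\le R^\alpha_{n,\nu}$, we prove upper bounds under strong mixing and the lower bound under $\beta$-mixing. Let $X,X'$ be functions of $S_0,S_m$ respectively. We use
$$|\mathbb E\langle X,X'\rangle-\langle\mathbb EX,\mathbb EX'\rangle|\le C\alpha_m\|X\|_\infty\|X'\|_\infty\tag{22}$$
for bounded variables in a separable Hilbert space [9]. For real variables and $q>2$, we use Davydov's inequality [10]:
$$|\operatorname{Cov}(X,X')|\le C\alpha_m^{1-2/q}\|X\|_q\|X'\|_q.\tag{23}$$
Put $D=n^{1/(2s+2\nu+1)}$.

*Upper bound in (a).* Let $J=D/(2r_0)$ and $G_J=JG(J\,\cdot)$. Here $G$ is a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Choose $c_1,\dots,c_{r_0}$ with $\sum_kc_k(-1/k)^u=1$ for $0\le u<r_0$. Extend $h$ by zero outside $[0,1]$, and put
$$\mathcal Eh(x)=h(x)+\sum_kc_k\big[h(-x/k)+h(1-(x-1)/k)\big].$$
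This reflection operator is bounded into $\mathbb L^2(\mathbb R)$, and from $H^{r_0}$ into $H^{r_0}(-1,2)$. Split $\mathcal Eh$ with a smooth cutoff supported in $(-1,2)$ and equal to $1$ on $[-1/2,3/2]$. Plancherel's identity for the inner part and the decay of $G$ for the outer part show that $Qh=(G_J*\mathcal Eh)|_{[0,1]}$ satisfies the hypothesis of (3).

We have $Qf(x)=\langle f,g_x\rangle$, where
$$g_x(y)=G_J(x-y)+\sum_kkc_k\big[G_J(x+ky)+G_J(x-1-k+ky)\big].$$
By (5) and (3), the estimator $n^{-1}\sum_iT_\nu g_x(S_i)$ has bias of norm at most $CD^{-s}$.

The identity $T(y^ug^{(u)})=(u+1)y^ug^{(u)}+y^{u+1}g^{(u+1)}$ shows by induction that $T_\nu g=\sum_{u\le\nu}a_uy^ug^{(u)}$, with $a_u\ge0$ and $\sum_ua_uz^u\le(z+\nu)^\nu$ for $z\ge0$. Since $\|G_J^{(u)}\|_2\le\|G\|_2J^{u+1/2}$, (7) gives
$$\sup_{y\in[0,1]}\int_0^1(T_\nu g_x(y))^2dx\le CJ(r_0J+\nu)^{2\nu}\le CD^{2\nu+1}.$$
By (22), the integrated variance is at most $CD^{2\nu+1}/n=CD^{-2s}$.

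*Lower bound in (a).* Put $N=\nu+r_0+1$, $d=\lceil D/N\rceil$ and, from now on, $J=2\pi dN$. Then $2\pi D\le J\le CD$. Divide $[1/2,1]$ into $d$ equal cells with left endpoints $t_k$. Let $u_k(t)=\sin^N(2\pi d(t-t_k))$ on the $k$-th cell and $u_k=0$ elsewhere. Put $w_k=u_k-u_k'$ and $g_k=w_k^{(\nu)}\in H^{r_0}(\mathbb R)$.

On its cell, $w_k$ is a combination of $N+1$ orthogonal exponentials. Their frequencies are $\omega_l=2\pi d(N-2l)$, $0\le l\le N$, and their coefficients have modulus $2^{-N}\binom Nl(1+\omega_l^2)^{1/2}$. The largest frequency is $J$. Hence
$$\|g_k^{(u)}\|_2\le J^u\|g_k\|_2\ \ (u\le r_0),\qquad\|w_k\|_2\le2^NJ^{-\nu}\|g_k\|_2,\qquad\|g_k\|_\infty^2\le2d(N+1)\|g_k\|_2^2.$$
Let $h_k$ be $g_k(-\ln x)$ normalized in $\mathbb L^2([0,1])$. By (8), $\gamma Ah_k$ is the same multiple of $e^{-y}w_k(y)$. It is supported in $[1/2,1]$ and has integral zero. Thus $\int h_k=0$ and
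$$\|Ah_k\|_\gamma^2\le\kappa:=C8^\nu\nu!\,J^{-2\nu}.$$

Take $\Delta=\eta J^{-s}$. By (7), $\|h_\xi\|_\infty\le C\sqrt N\Delta\le C\eta$, and (18) holds with $J$ in place of $\sqrt K$. For small $\eta$, all the $f_\xi$ belong to $\mathcal B$ and are at least $1/2$. Their densities $\gamma Af_\xi$ equal $\gamma$ on $(1,\infty)$, and give $[0,1]$ the same mass $p_0\le1/\nu!$.

Let $\Lambda=1+C_0/(2p_0)$, and define a Markov chain as follows.

- With probability $1/\Lambda$, draw $Y_{i+1}$ afresh from $\gamma Af_\xi$.
- Otherwise, if $Y_i\le1$, put $Y_{i+1}=Y_i$.
- Otherwise, draw $Y_{i+1}$ from $\gamma$ conditioned on $(1,\infty)$.

The density $\gamma Af_\xi$ is invariant. For a stationary chain, $\beta_m$ is the mean total variation distance between the $m$-step kernel and the invariant law [11]. Thus $\beta_m\le2p_0(1-1/\Lambda)^m$ and $\sum_{m\ge1}\beta_m\le C_0$.

Only $Y_1$ and the fresh draws depend on $\xi$, and the times of these draws have a law free of $\xi$. We may therefore take $n_0=1+n/\Lambda\le Cn/\nu!$, where we used $n\ge D^\nu\ge\nu!$. Then
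$$\frac{n_0\kappa\Delta^2}{d}\le C\eta^2N8^\nu\frac{n}{J^{2s+2\nu+1}}\le C\eta^2N\Big(\frac8{4\pi^2}\Big)^\nu\le C\eta^2.$$
Lemma 6.5 gives $R^\beta_{n,\nu}(\mathcal B)\ge cD^{-2s}$. Since (7) implies $\nu\le\ln n$, the comparison with $R_{n,\nu}(\mathcal B)$ follows from Corollary 4.1.

*Proof of (b).* A polynomial $X$ of degree at most $2l$ in Gaussian variables satisfies $\|X\|_q\le(q-1)^l\|X\|_2$ for $q\ge2$ [13, Chapter 5]. The density $\gamma$ is that of half a sum of $2\nu+2$ squared standard Gaussian variables. Hence $\|L_l^{(\nu)}(Y_1)\|_q\le C(q-1)^l\sqrt{b_l}$. Since $\alpha_m\le C_0/m$, (23) yields
$$\operatorname{Var}\hat\theta_l\le C_q(q-1)^{2l}b_l\,n^{2/q-1}.\tag{24}$$
If $2/q<1-\lambda$, the last term of (21) remains negligible. This extends Theorem 4.2(ii).

For the order bound, the estimator $1$ handles $\nu>n$. Otherwise take
$$K=1+\big\lfloor c_2\ln n/\ln(e\nu/\ln n)\big\rfloor\asymp K_n.$$
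By (9), $\ln(9^{K-1}b_{K-1})\le Cc_2\ln(1/c_2)\ln n\le\frac14\ln n$ for small $c_2$. By (24) with $q=4$, the integrated variance of $\hat f_{j,K}$ is at most $Cn^{-1/4}\le CK^{-s}$. With $2^j\asymp\sqrt K$, its bias is bounded as in Theorem 4.1. $\square$

**Proof of Proposition 5.3.** Consider the stationary chain that keeps its value with probability $1-1/n$ and otherwise draws afresh from its marginal law. The law of $(S_0,S_m)$ is a mixture of the diagonal and independent couplings, so the sequence is PPQD. Moreover,
$$\sum_{m\ge1}\operatorname{Cov}(S_m,S_0)=(n-1)\operatorname{Var}S_0\le n\,\mathbb EZ_0^2=n3^{-\nu}\le C_0.$$
The sample contains at most two independent draws on average. Apply Lemma 6.5 with $n_0=2$, $d=\kappa=1$, $h_1(x)=\sqrt3(2x-1)$ and a small constant $\Delta$. $\square$
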